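# REMOVABLE AND IRREMOVABLE LOSS OF STRONG STABILITY IN PARAMETRIC NONLINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a nonlinear program whose $C^2$ data depend continuously on a parameter in a compact subset of $R^q$. Suppose that, in a fixed ball and for every parameter value, the active gradients are linearly independent and there is exactly one stationary solution, lying in the interior. We ask whether an arbitrarily $C^2$-small perturbation can make this solution strongly stable for all parameter values while keeping it unique.

Assume that, wherever strong stability fails, the solution is a local minimum with strict complementarity, and let $c$ be the nullity of its reduced Hessian. We show that the answer is governed by the pseudo-isotopy group of the sphere $S^{c-1}$. It is affirmative for every $q$ if $c\le3$ throughout, and for $q=1$ if $c$ is never 4 or 5. For every $c\ge4$ there is a counterexample for some $q$. One of them is the unconstrained minimization of a polynomial in four variables with two parameters.

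For saddle points without strict complementarity there is also an elementary obstruction. We exhibit a one-parameter quadratic program in four variables whose path of unique stationary solutions cannot be perturbed into a strongly stable path, even if uniqueness is given up.

AMS Subject Classification - 90C31, 90C30, 57R52

Key Words - Nonlinear Program, Strong Stability, Parametric Program, Regularization, Pseudo-isotopy

## SIGNIFICANCE AND EXPLANATION

A model with parameters may have one solution for every parameter value and still be unstable at some of these values. The usual remedy is to change the model slightly, for example by adding a small convex term. One would like to do so without creating false solutions.

This paper gives conditions under which that is possible. It also shows that some polynomial models admit no such remedy, although their only stationary solution is the global minimum and they are unstable at a single parameter value.

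## 1. INTRODUCTION.

Let $|\cdot|$ be the Euclidean norm, $D^k$ the closed unit ball of $R^k$, and $S^{k-1}$ its boundary. Fix a closed ball $B\subset R^n$. Let $E$ be the Banach space of $C^2$ maps $f=(f_0,\dots,f_m):B\to R^{1+m}$, with
$$\|f\|=\max_i\max_{x\in B}\max\{|f_i(x)|,\ |\nabla f_i(x)|,\ \|\nabla^2f_i(x)\|\}.$$
The same norm is used for functions on other compact domains. Each $f\in E$ defines a program
$$\mathrm P(f)\qquad\text{minimize } f_0(x)\quad\text{subject to}\quad f_i(x)=0\ (1\le i\le\ell),\quad f_i(x)\le0\ (\ell<i\le m).$$

A stationary solution is a point $x$ which satisfies the Kuhn-Tucker condition with some multiplier vector $y$. It is *strongly stable* (Kojima [12]) if it has a neighborhood in which every sufficiently $C^2$-close program has exactly one stationary solution, and that solution tends to $x$ as the perturbation tends to zero.

<u>Condition 1.1.</u> The gradients of the active constraints are linearly independent at every feasible point of $B$. The ball $B$ contains exactly one stationary solution $x(f)$, and $x(f)$ is an interior point of $B$.

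Let $\mathcal U$ be the set of $f\in E$ satisfying Condition 1.1, and let
$$\mathcal U^s=\{f\in\mathcal U: x(f)\text{ is strongly stable}\}.$$
Let $L$ be the Hessian matrix of the Lagrangian $f_0+\sum y_if_i$ at $x(f)$, and $W$ the subspace orthogonal to all active gradients. The *corank* of $x(f)$ is the nullity of the quadratic form $L$ restricted to $W$. *Strict complementarity* means that every active inequality has a positive multiplier.

A *family* is a continuous map $h:T\to E$, where $T\subset R^q$ is compact. Theorem 6.2 of [12] shows that strong stability yields a locally unique, continuous branch of stationary solutions. The literal converse fails, as the function $x^4$ shows. We study whether the converse holds up to a small perturbation.

<u>Definition.</u> A family $h:T\to\mathcal U$ is *regularizable* if it is a uniform limit of families $T\to\mathcal U^s$.

The answer involves the pseudo-isotopy group $\mathcal C_c$, which consists of the diffeomorphisms of $S^{c-1}\times[0,1]$ equal to the identity near $S^{c-1}\times\{0\}$. Section 2 collects the facts about it that we need.

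In Section 3 we consider an $f\in\mathcal U$ whose solution is a local minimum with strict complementarity and corank $c\notin\{0,4,5\}$. We prove that $\mathcal U^s$ is locally $j$-connected at $f$ if and only if $\mathcal C_c$ is $j$-connected.

Section 4 contains the main results. For such solutions, all $q$-parameter families are regularizable exactly when $\mathcal C_c$ is $(q-1)$-connected. Degeneracies of corank at most three are therefore always removable. In every corank $c\ge4$ we construct irremovable ones.

In Section 5 we observe that a branch of local minima can always be made strongly stable if new stationary solutions are tolerated. In Section 6 we show that this fails for saddle points, already for a quadratic program with one parameter.

Strong stability and the closely related strong regularity of Robinson [15] have been characterized in many ways. Exact converses, such as Theorem 4.2 of [12] and the theorem of Dontchev and Rockafellar [3], assume good behavior under a rich class of perturbations. Here uniqueness is assumed only along the given family. Kojima and Hirabayashi [13] and Jongen, Jonker and Twilt [9] put one-parameter families in general position, which permits turning points and so does not preserve uniqueness. Günzel [6] studies the local structure of stationary point sets with several parameters. In singularity theory, King studied Morse approximations of one isolated critical point [10] and topological type in families of germs [11]. We know of no earlier treatment of the present question.

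The homotopy groups of $\mathcal C_c$ are quoted from the literature, and their description by functions without critical points is due to Cerf [2]. We also use the Lyapunov-Schmidt reduction, an inequality of Glaeser [5], and a form of the Alexander trick.

## 2. PRELIMINARIES.

At a stationary solution with linearly independent active gradients, put
$$J_0=\{i>\ell:y_i>0\},\qquad J_1=\{i>\ell:f_i(x)=0\},\qquad \Delta_J=\det\begin{bmatrix}L&A_J\\-A_J^T&0\end{bmatrix},$$
where $A_J$ has the columns $\nabla f_i(x)$, $i\in\{1,\dots,\ell\}\cup J$.

<u>Lemma 2.1</u> ([12], Theorem 3.3, Corollary 4.3 and Theorem 5.4). The solution is strongly stable if and only if the numbers $\Delta_J$, $J_0\subset J\subset J_1$, are all positive or all negative. This holds if $L$ is positive definite on the kernel of $A_{J_0}^T$.

Suppose that $g\to f\in\mathcal U$. Linear independence persists by compactness, so multipliers stay bounded. Hence all stationary solutions of $\mathrm P(g)$ in $B$ converge to $x(f)$, and their multipliers converge as well. In particular $x(\cdot)$ is continuous on $\mathcal U$, and Lemma 2.1 shows that $\mathcal U^s$ is open in $E$.

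The space $\mathcal C_c$ is well known to be weakly homotopy equivalent to $\mathrm{Diff}(D^c)/O(c)$, and to the pseudo-isotopy group of $D^{c-1}$. By [7], $\mathcal C_4$ is equivalent to the group of diffeomorphisms of $D^4$ fixing the boundary. With these identifications we have the following known results.

<u>Lemma 2.2.</u>

(a) $\mathcal C_c$ is weakly contractible for $c\le3$ (Smale [17], Hatcher [7]).

(b) $\mathcal C_c$ is connected for $c\ge6$ (Cerf [2]).

(c) $\pi_1(\mathcal C_4)$ has an element of infinite order (Watanabe [18]).

(d) For each $c\ge5$, some homotopy group of $\mathcal C_c$ is nonzero (Botvinnik and Watanabe [1]).

(e) $\pi_1(\mathcal C_c)=Z/2$ for all sufficiently large $c$ (Igusa's stability theorem [8] and the stable computation, see Rognes [16]).

Call a $C^2$ function *simple* if it has exactly one critical point and that point is nondegenerate. Define
$$\mathcal Q_c=\{\Phi\in C^2(D^c):\Phi\text{ is simple},\ z^T\nabla\Phi(z)>0\text{ on }S^{c-1}\},$$
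$$\mathcal P_c=\{\Phi\in\mathcal Q_c:\Phi(z)=|z|^2\text{ near }S^{c-1}\}.$$
For a compact family of functions, "near" always refers to one common neighborhood. The set $\mathcal Q_c$ is open in $C^2(D^c)$, and the critical point of each of its members is the minimum point.

An *$i$-sphere* in a space is a continuous map from $S^i$ into it. The sphere *bounds* if the map extends to $D^{i+1}$. For $i=-1$ this means that the space is nonempty.

<u>Lemma 2.3.</u> $\mathcal P_c$ is weakly homotopy equivalent to $\mathcal C_c$.

<u>Proof.</u> Since $\mathcal Q_c$ is open, we may smooth compact families and work with $C^\infty$ functions. Let $\mathcal P'\subset\mathcal P_c$ consist of the functions which also equal $|z|^2$ near $0$. Then $\mathcal P'$ is the space of functions on a cylinder over $S^{c-1}$ which have no critical points and are standard near both ends. By Cerf [2, Introduction], it is equivalent to $\mathcal C_c$. It suffices to deform any compact family in $\mathcal P_c$ into $\mathcal P'$ so that a given compact subfamily in $\mathcal P'$ stays in $\mathcal P'$.

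First move the critical point $p$ to $0$. To do so, compose with the flow of the constant vector field $p$, cut off near the boundary. Next move the minimum value to $0$, by composing in the same way with a flow on $R$ that is stationary near $1$. Both steps fix members of $\mathcal P'$.

There are now $\rho,M>0$ and $\mu\in(0,2]$ such that every member satisfies
$$z^T\nabla\Phi\ge\mu|z|^2,\qquad \big|\Phi-|z|^2\big|\le M|z|^2\qquad(|z|\le\rho).$$
Choose a smooth cutoff $\chi(r)\in[0,1]$ which equals $1$ near $0$, vanishes for $r\ge\rho$, and satisfies $|r\chi'(r)|<\mu/M$. This is possible because $\int_0^\rho dr/r=\infty$. The functions
$$\Phi+s\chi(|z|)(|z|^2-\Phi),\qquad0\le s\le1,$$
have positive radial derivative for $0<|z|\le\rho$ and a positive definite Hessian at $0$. They complete the deformation. Q.E.D.

<u>Lemma 2.4.</u> A sphere in $\mathcal P_c$ which bounds in $\mathcal Q_c$ also bounds in $\mathcal P_c$.

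<u>Proof.</u> Let $\Phi_v$, $v\in D^{i+1}$, be an extension. We may assume that $\Phi_v=\Phi_{v/|v|}$ for $|v|\ge1/2$. Subtract from $\Phi_v$ a nonnegative constant which is continuous in $v$, large for $|v|\le1/2$, and zero for $|v|=1$. On a thin collar of $S^{c-1}$ we then have $\Phi_v\le|z|^2$ and $z^T\nabla\Phi_v>0$ for all $v$.

Let $\chi(|z|)$ increase from $0$ to $1$ inside this collar. Then $(1-\chi)\Phi_v+\chi|z|^2$ has positive radial derivative on the collar. It lies in $\mathcal P_c$, and it equals $\Phi_v$ when $|v|=1$. Q.E.D.

A subset $\mathcal A$ of a normed space is *locally $j$-connected at* a point $f$, not necessarily in $\mathcal A$, if the following holds. For each $\varepsilon>0$ there is a $\delta>0$ such that every $i$-sphere in $\mathcal A$ within distance $\delta$ of $f$, $-1\le i\le j$, bounds in $\mathcal A$ within distance $\varepsilon$ of $f$. The next lemma is a classical argument; compare Eilenberg and Wilder [4].

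<u>Lemma 2.5.</u> Let $T\subset R^q$ be compact and $h:T\to\mathcal U$ a family. If $\mathcal U^s$ is locally $(q-1)$-connected at each $h(t)$, then $h$ is regularizable.

<u>Proof.</u> By compactness of $h(T)$, one number $\delta(\varepsilon)\le\varepsilon$ serves for all $t$. Given $\varepsilon_q>0$, define $\varepsilon_{i-1}=\delta(\varepsilon_i)/2$ for $i=q,\dots,1$.

Triangulate $R^q$ with mesh $d$ so small that $\|h(t)-h(t')\|<\varepsilon_0$ whenever $|t-t'|\le4d$. Consider the simplices meeting $T$, together with their faces. For each such simplex $\sigma$ choose $t_\sigma\in T$ within distance $d$ of $\sigma$.

Map each vertex $\sigma$ to a point of $\mathcal U^s$ within $\varepsilon_0$ of $h(t_\sigma)$. Inductively, the boundary of an $i$-simplex $\sigma$ is mapped within $\varepsilon_{i-1}+\varepsilon_0\le\delta(\varepsilon_i)$ of $h(t_\sigma)$. So the map extends over $\sigma$, with values in $\mathcal U^s$ within $\varepsilon_i$ of $h(t_\sigma)$. Its restriction to $T$ is within $2\varepsilon_q$ of $h$. Q.E.D.

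## 3. LOCAL CONNECTIVITY OF THE SET $\mathcal U^s$.

Throughout this section $f\in\mathcal U$, and $x^*=x(f)$ is a local minimum solution with strict complementarity and corank $c\ge1$. We normalize $f_0(x^*)=0$.

<u>Lemma 3.1.</u> There exist a closed ball $Z\subset R^c$ about $0$, an open ball $\mathcal O\subset E$ about $f$, a continuous map $g\mapsto\psi_g$ from $\mathcal O$ to $C^2(Z)$, and a bounded linear map $\Lambda:C^2(Z)\to E$ such that:

(3-1) $\psi_{g+\Lambda\chi}=\psi_g+\chi$ whenever $g$ and $g+\Lambda\chi$ lie in $\mathcal O$;

(3-2) $g\in\mathcal O$ belongs to $\mathcal U^s$ if and only if $\psi_g$ is simple;

(3-3) $\psi=\psi_f$ satisfies $\psi(0)=0$ and $\nabla^2\psi(0)=0$, while $\psi(z)>0$ and $\nabla\psi(z)\ne0$ for $z\ne0$.

<u>Proof.</u> Let $I$ index all constraints active at $x^*$. Let $K\cong R^c$ be the null space of the form $L$ on $W$, and write $x=x^*+z+w$ with $z\in K$ and $w\in K^\perp$. Consider the equations
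$$\nabla_w\Big(g_0+\sum_{i\in I}y_ig_i\Big)=0,\qquad g_i=0\quad(i\in I).\tag{3-4}$$
At $x^*$ the active gradients are independent and lie in $K^\perp$, and $L$ is nondegenerate on $W\cap K^\perp$. Hence the Jacobian matrix of (3-4) with respect to $(w,y)$ is nonsingular there. The implicit function theorem gives a locally unique solution $(w_g(z),y_g(z))$, which depends continuously on $g$ in the $C^1$ topology.

Put $\psi_g(z)=g_0(x^*+z+w_g(z))$. Its gradient is the $z$-gradient of the Lagrangian along this solution. So $\psi_g$ is $C^2$ and depends continuously on $g$. Its Hessian is the Schur complement of the $(w,y)$ block in the matrix defining $\Delta_{J_1}$.

Take $Z$, and then $\mathcal O$, sufficiently small. By strict complementarity, every stationary solution of $\mathrm P(g)$ in $B$ has active set $I$ and positive multipliers for the inequalities in $I$. These solutions therefore correspond exactly to the critical points of $\psi_g$. Lemma 2.1 now gives (3-2).

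For $g=f$ the matrix defining $\Delta_{J_1}$ has nullity $c$, so $\nabla^2\psi(0)=0$. The point $0$ is a local minimum point of $\psi$ and its only critical point. This gives (3-3) for small $Z$.

Finally, let $\Lambda\chi$ have zero constraint components and objective component $\tilde\chi(z)$, where $\chi\mapsto\tilde\chi$ is a bounded linear extension from $Z$ to $R^c$. Adding $\Lambda\chi$ leaves (3-4) unchanged, which proves (3-1). Q.E.D.

Let $\mathcal V$ be the set of simple functions in $C^2(Z)$. Given $a>0$ and a $C^\infty$ function $\varphi$ on $Z$, put $N=\{\varphi\le a\}$. Let $\mathcal P(\varphi,a)$ be the set of functions in $\mathcal V$ which agree with $\varphi$ outside a compact subset of $\operatorname{int}N$.

<u>Lemma 3.2.</u> Suppose that $c\notin\{4,5\}$. For every small $a>0$ and every $C^\infty$ function $\varphi$ sufficiently close to $\psi$, there is a diffeomorphism $e:D^c\to N$ with $\varphi(e(z))=a|z|^2$ near $S^{c-1}$. The map $\Phi\mapsto a^{-1}\Phi\circ e$ identifies $\mathcal P(\varphi,a)$ with $\mathcal P_c$.

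<u>Proof.</u> For such $a$ and $\varphi$, the set $N$ lies in $\operatorname{int}Z$ and contains a ball about $0$. Moreover $\nabla\varphi^T\nabla\psi>0$ on $\{\varphi\ge a\}$. Thus $N$ is a smooth compact domain, and the flow of $-\nabla\psi$ enters it transversally. By (3-3), this flow carries $N$ into any prescribed ball about $0$ in finite time. Hence $N$ is contractible.

The flow also identifies $N\setminus\{0\}$ with $\partial N\times[0,\infty)$. So $\partial N$ is simply connected when $c\ge3$. For $c\ge6$, a compact contractible $c$-manifold with simply connected boundary is diffeomorphic to $D^c$ [14, §9]. For $c\le3$, the boundary $\partial N$ is a sphere and the Schoenflies theorem gives the same conclusion. Uniqueness of collars gives the normalization of $e$. The last assertion follows because $\varphi$ has no critical point outside $\operatorname{int}N$. Q.E.D.

The next lemma moves any compact family in $\mathcal P(\varphi,a)$ close to $\psi$, however large its derivatives are, without changing its critical points.

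<u>Lemma 3.3.</u> Let $\varepsilon>0$. For every small $a>0$ there is a continuous family of increasing diffeomorphisms $\theta_\eta$ of $R$, $0<\eta\le1$, with $\theta_1=\mathrm{id}$ and $\theta_\eta(s)=s$ for $s\ge3a$, which has the following property. If $\varphi$ is sufficiently close to $\psi$, then
$$\|\theta_\eta\circ\Phi-\psi\|\le12\varepsilon+\eta\|\Phi\|_{C^2(N)}\quad\text{for all }\Phi\in\mathcal P(\varphi,a),\tag{3-5}$$
and $\|\psi\|_{C^2(N)}\le\varepsilon$.

<u>Proof.</u> Choose $\rho\le1$ such that the ball $|z|\le2\rho$ lies in $Z$ and $\|\nabla^2\psi\|\le\varepsilon$ on it. For $|z|\le\rho$ we have $\psi\le\varepsilon$ and $|\nabla\psi|\le\varepsilon|z|$. Taylor's inequality at the point $z-\nabla\psi(z)/\varepsilon$, where $\psi$ is nonnegative, gives Glaeser's inequality
$$|\nabla\psi(z)|^2\le2\varepsilon\psi(z)\qquad(|z|\le\rho).$$

Take $a\le\varepsilon$ with $\{\psi\le4a\}\subset\{|z|\le\rho\}$. For $\varphi$ close to $\psi$, the set $\{\varphi\le3a\}$ lies in $\{\psi\le4a\}$, and on it
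$$|\nabla\varphi|\le2\varepsilon,\qquad\|\nabla^2\varphi\|\le2\varepsilon,\qquad|\nabla\varphi|^2\le9\varepsilon a.$$
Choose a smooth $\beta$ with $\beta=0$ on $(-\infty,1]$, $\beta=1$ on $[3,\infty)$ and $0\le\beta'\le1$. Define $\theta_\eta$ by
$$\theta_\eta(3a)=3a,\qquad\theta_\eta'(s)=\eta+(1-\eta)\beta(s/a).$$
Then $0<\theta_\eta'\le1$, $|\theta_\eta''|\le1/a$ and $a\le\theta_\eta(a)\le3a$.

On $\{\varphi\ge3a\}$ we have $\theta_\eta\circ\Phi=\varphi$, which is within $\varepsilon$ of $\psi$.

On $\{a\le\varphi\le3a\}$ we have $\Phi=\varphi$. The Hessian of $\theta_\eta\circ\varphi$ is $\theta_\eta'\nabla^2\varphi+\theta_\eta''\nabla\varphi\nabla\varphi^T$. So the $C^2$ norm of $\theta_\eta\circ\Phi$ on this set is at most $11\varepsilon$.

On $N$ we have $\Phi\le a$, since the only critical point of $\Phi$ is its minimum point. Hence $\theta_\eta\circ\Phi=\theta_\eta(a)+\eta(\Phi-a)$ there, and its norm is at most $4\varepsilon+\eta\|\Phi\|_{C^2(N)}$.

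On the last two sets the norm of $\psi$ is at most $\varepsilon$. This proves (3-5). Q.E.D.

<u>Theorem 3.4.</u> Suppose that $c\notin\{4,5\}$, and let $j\ge0$. Then $\mathcal U^s$ is locally $j$-connected at $f$ if and only if $\mathcal C_c$ is $j$-connected.

<u>Proof.</u> We first reduce the assertion to the corresponding one for $\mathcal V$ at $\psi$.

Let $g_u$ be a sphere in $\mathcal U^s$ near $f$. Extend it to a disc $g_v$ in $E$ by line segments to $f$. If $\psi_{g_u}$ bounds a disc $\Phi_v$ in $\mathcal V$ near $\psi$, then by (3-1) and (3-2) the maps
$$g_v+\Lambda(\Phi_v-\psi_{g_v})$$
form a disc in $\mathcal U^s$ near $f$ with boundary $g_u$. Conversely, a sphere $\Phi_u$ in $\mathcal V$ near $\psi$ lifts to the sphere $f+\Lambda(\Phi_u-\psi)$. A small disc bounding this lift is carried back by $g\mapsto\psi_g$. This completes the reduction.

We now show the "if" part. Given $\varepsilon$, fix $a$ as in Lemmas 3.2 and 3.3. Fix a smooth cutoff $\chi$ equal to $1$ on $\{\psi\le a/4\}$ and to $0$ on $\{\psi\ge a/2\}$. Let $\Phi_u$ be an $i$-sphere in $\mathcal V$ within $\delta$ of $\psi$, with $i\le j$. Choose a smooth $\varphi$ within $\delta$ of $\psi$.

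If $\delta$ is small enough, the functions
$$\Phi_u+s(1-\chi)(\varphi-\Phi_u),\qquad0\le s\le1,$$
are within $\varepsilon$ of $\psi$ and have no critical point in $\{\psi\ge a/4\}$. They are therefore simple. At $s=1$ they form a sphere $\Phi'_u$ in $\mathcal P(\varphi,a)$. By Lemmas 2.3 and 3.2, this sphere bounds a disc $\Phi'_v$ in $\mathcal P(\varphi,a)$.

Choose $\eta_0\in(0,1]$ with $\eta_0\|\Phi'_v\|_{C^2(N)}\le2\varepsilon$ for all $v$. Attach the cylinder $\theta_\eta\circ\Phi'_u$, $\eta_0\le\eta\le1$, to the disc $\theta_{\eta_0}\circ\Phi'_v$. Both lie in $\mathcal V$. Since $\|\Phi'_u\|_{C^2(N)}\le2\varepsilon$, both lie within $14\varepsilon$ of $\psi$ by (3-5). Thus $\Phi_u$ bounds within $14\varepsilon$ of $\psi$. The case $i=-1$ is included, because $\mathcal P_c$ is nonempty.

Finally we show the "only if" part. Suppose that $\pi_i(\mathcal C_c)\ne0$ for some $i\le j$. Fix $a_0,\varphi_0,N_0$ as in Lemma 3.2, and a cutoff $\chi_0$ as above for the level $a_0$. If $\varphi_0$ is close enough to $\psi$, the map
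$$R\Phi=\chi_0\Phi+(1-\chi_0)\varphi_0$$
sends all members of $\mathcal V$ within some distance $\varepsilon_0$ of $\psi$ into $\mathcal P(\varphi_0,a_0)$.

Let $\varepsilon>0$ be arbitrarily small. Choose $a$ and $\varphi$ as in Lemmas 3.2 and 3.3, with $\|\varphi-\psi\|<\varepsilon_0$ and $\{\varphi\le3a\}\subset\{\psi<a_0/4\}$. Let $\Phi_u$ be an $i$-sphere in $\mathcal P(\varphi,a)$ which does not bound there. For small $\eta$, the sphere $\theta_\eta\circ\Phi_u$ lies within $13\varepsilon$ of $\psi$. Assume that it bounds in $\mathcal V$ within $\varepsilon_0$ of $\psi$. Applying $R$ and letting $\eta$ increase to $1$, we find that $R\Phi_u$ bounds in $\mathcal P(\varphi_0,a_0)$.

On $N_0\setminus\operatorname{int}N$, every $R\Phi_u$ equals the smooth function $R\varphi$. This function has no critical point there, and it is constant on each of $\partial N$ and $\partial N_0$. Using its gradient flow and an increasing change of function values, we may assume that
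$$N=\tfrac12D^c,\qquad N_0=D^c,\qquad R\varphi=|z|^2\text{ near and between their boundaries}.$$
Now apply the deformation $\Phi\mapsto s^2\Phi(z/s)$, extended by $|z|^2$, with $s$ decreasing from $1$ to $1/2$. It keeps the sphere in $\mathcal P(\varphi,a)$ and carries the disc into $\mathcal P(\varphi,a)$. This contradicts the choice of $\Phi_u$. Q.E.D.

## 4. MAIN RESULTS.

<u>Condition 4.1.</u> Whenever $h(t)\notin\mathcal U^s$, the solution $x(h(t))$ is a local minimum solution with strict complementarity.

For such $t$ we denote the corank by $c(t)$. It is positive by Lemma 2.1. The active set is free to change at strongly stable solutions, and the set of exceptional $t$ need not be finite.

<u>Theorem 4.2.</u> Let $T\subset R^q$ be compact, and let $h:T\to\mathcal U$ satisfy Condition 4.1. Assume that for every exceptional $t$ we have $c(t)\notin\{4,5\}$ and $\mathcal C_{c(t)}$ is $(q-1)$-connected. Then $h$ is regularizable. In particular, it is regularizable in each of the following cases:

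(4-1) $c(t)\le3$ for all exceptional $t$;

(4-2) $q=1$ and $c(t)\notin\{4,5\}$ for all exceptional $t$.

<u>Proof.</u> The set $\mathcal U^s$ is open, so it is locally $(q-1)$-connected at its own points. At the remaining points $h(t)$, Theorem 3.4 applies. Lemma 2.5 gives the first assertion, and Lemma 2.2(a),(b) gives the two special cases. Q.E.D.

<u>Theorem 4.3.</u> Suppose that $\pi_{q-1}(\mathcal C_n)\ne0$. Then there is a function $H(x,t)$ on $R^n\times R^q$, polynomial in $x$, $t$ and $|t|$, such that:

(4-3) for each $t$, the function $H(\cdot,t)$ has exactly one critical point in $R^n$, and this is its global minimum point;

(4-4) this point is nondegenerate for $t\ne0$, while $H(x,0)=(|x|/2)^{2d}$ for some integer $d\ge2$;

(4-5) with $B=D^n$, $T=D^q$ and no constraints, the family $t\mapsto H(\cdot,t)$ lies in $\mathcal U$ and is not regularizable.

For $n=4$ and $q=2$, the function $H$ can be chosen to be a polynomial in $(x,t)$.

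<u>Proof.</u> By Lemmas 2.3 and 2.4, there is a sphere $\Phi_u$, $u\in S^{q-1}$, in $\mathcal P_n$ which does not bound in $\mathcal Q_n$. Extend each $\Phi_u$ to $R^n$ by $|x|^2$. Choose a polynomial $r(x,u)$ such that $r(\cdot,u)$ is close to $\Phi_u$ in $C^2(3D^n)$, uniformly in $u$. Put
$$p_u(x)=r(x,u)+(|x|/2)^{2d},\qquad2d>\deg r.$$

As $d\to\infty$, the last term tends to zero in $C^2(D^n)$. Since $\mathcal Q_n$ is open, we may assume that the segment from $\Phi_u$ to $p_u$ lies in $\mathcal Q_n$ for every $u$. Hence the sphere $p_u$ does not bound in $\mathcal Q_n$.

For $1\le|x|\le3$, both terms of $p_u$ have positive radial derivative. For $|x|\ge3$, the radial derivative of the last term dominates when $d$ is large. Thus
$$x^T\nabla p_u(x)>0\qquad(|x|\ge1).\tag{4-6}$$

Choose an even integer $k>\deg r$, and define
$$H(x,t)=|t|^{2dk}\,p_{t/|t|}\big(x/|t|^k\big)\qquad(t\ne0).$$
The term $(|x|/2)^{2d}$ is unchanged by this substitution. A monomial $x^\alpha u^\beta$ of $r$ becomes
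$$x^\alpha t^\beta|t|^{k(2d-|\alpha|)-|\beta|},$$
where the last exponent is positive. So $H$ is a polynomial in $x,t,|t|$, and $H(x,0)=(|x|/2)^{2d}$. For $t\ne0$, the function $H(\cdot,t)$ is a rescaling of a function which is simple on $R^n$ and tends to $+\infty$ at infinity. This proves (4-3) and (4-4).

By (4-6), $x^T\nabla_xH>0$ on $S^{n-1}\times D^q$, so the family lies in $\mathcal U$. Assume that a family $g:D^q\to\mathcal U^s$ is sufficiently close to it. Then $g$ takes values in $\mathcal Q_n$. For $|u|=1$ we have $H(\cdot,u)=p_u$, and the segment from $g(u)$ to $p_u$ lies in $\mathcal Q_n$. So $p_u$ bounds in $\mathcal Q_n$, a contradiction. This proves (4-5).

Let $n=4$ and $q=2$. By Lemma 2.2(c), there is a loop of infinite order in $\mathcal P_4$. Compose it with the map $u\mapsto u^2$ of the complex unit circle. The resulting loop does not bound, and it satisfies $\Phi_{-u}=\Phi_u$. We may therefore replace $r$ by its even part in $u$. All exponents of $|t|$ are then even. Q.E.D.

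<u>Corollary 4.4.</u> Consider families in $\mathcal U$ satisfying Condition 4.1 whose exceptional solutions all have corank $c$.

(a) For $c\notin\{4,5\}$, all such families with $q$ parameters are regularizable if and only if $\mathcal C_c$ is $(q-1)$-connected.

(b) All such families, with any number of parameters, are regularizable if and only if $c\le3$.

(c) For all sufficiently large $c$, the least number of parameters in such a family that is not regularizable is two.

<u>Proof.</u> The only exceptional solution in Theorem 4.3 has corank $n$. Combine Theorems 4.2 and 4.3 with Lemma 2.2. Q.E.D.

## 5. AN APPLICATION TO PROXIMAL REGULARIZATION.

The following elementary observation shows that, for local minima, the whole difficulty lies in preserving uniqueness. It does not require strict complementarity. We write $\alpha^+=\max\{0,\alpha\}$ and $h_i(x,t)=h(t)_i(x)$.

<u>Theorem 5.1.</u> Let $h:T\to\mathcal U$ be a family such that $x(t)=x(h(t))$ is a local minimum solution for every $t$. Then there are families $g$ arbitrarily close to $h$ such that $x(t)$ is a strongly stable stationary solution of $\mathrm P(g(t))$ for every $t$.

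<u>Proof.</u> For $i>\ell$ let $s_i(t)=-h_i(x(t),t)\ge0$. Keep the equality constraints, and define
$$g_i=h_i+\min\{s_i,\varepsilon\}\quad(i>\ell),\qquad g_0=h_0-\sum_{i>\ell}(\varepsilon-s_i)^+h_i+\varepsilon|x-x(t)|^2.$$
These families converge uniformly to $h$ as $\varepsilon\to0$.

The inequality $g_i\le0$ is active at $x(t)$ exactly when $s_i(t)\le\varepsilon$. By compactness of $T$, the active gradients are independent for small $\varepsilon$. The point $x(t)$ is stationary, with inequality multipliers $y_i+(\varepsilon-s_i)^+$ and Lagrangian Hessian $L+2\varepsilon I$.

Every inequality that was originally active now has a positive multiplier. The second-order necessary condition says that $L$ is positive semi-definite on $W$. Hence the last assertion of Lemma 2.1 applies. Q.E.D.

<u>Corollary 5.2.</u> Let $H$ be as in Theorem 4.3, and let $x(t)$ be its minimum point. For every sufficiently small $\varepsilon>0$ there is a $t\in D^q$ such that $H(x,t)+\varepsilon|x-x(t)|^2$ has at least two critical points in $D^n$. The same holds for every sufficiently close family which has a nondegenerate critical point in $D^n$ for each $t$.

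<u>Proof.</u> Otherwise there would be families in $\mathcal U^s$ arbitrarily close to $H$, contrary to (4-5). Q.E.D.

## 6. AN APPLICATION TO CONTINUOUS DEFORMATION METHODS.

Section 7 of [12] concerns paths of strongly stable solutions, in particular for a linear deformation of the objective over a fixed constraint set. We now show that a unique solution path of such a deformation need not be approximable by a strongly stable path. Consider
$$\text{minimize }\tfrac12x^TMx+t\,b^Tx\quad\text{subject to }x\ge0\qquad(-1\le t\le1),\tag{6-1}$$
where
$$M=\begin{bmatrix}1&3&-2&0\\3&1&0&-2\\-2&0&-1&5\\0&-2&5&-1\end{bmatrix},\qquad b=\begin{bmatrix}-2\\-2\\3\\3\end{bmatrix}.$$
Let $B=2D^4$ and $T=[-1,1]$. For a family $g$, put
$$\Sigma^s(g)=\{(x,t)\in B\times T:x\text{ is a strongly stable stationary solution of }\mathrm P(g(t))\}.$$

<u>Theorem 6.1.</u> The program (6-1) has exactly one stationary solution for each $t$, and it is strongly stable for $t\ne0$. If $g$ is any family sufficiently close to (6-1), with possibly nonlinear objective and constraints, then no connected subset of $\Sigma^s(g)$ meets both $t=-1$ and $t=1$. In particular, (6-1) is not regularizable.

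<u>Proof.</u> The multiplier vector is $y=Mx+tb$. For $S\subset\{1,2,3,4\}$, let $M_S$ be the corresponding principal submatrix. Impose $x_i=0$ for $i\notin S$ and $y_i=0$ for $i\in S$. These equations have a unique solution, for which $x+y=t\,v^S$ with $v^S$ as follows. The six remaining sets $S$ are obtained from the symmetry $1\leftrightarrow2$, $3\leftrightarrow4$.

| $S$ | $\det M_S$ | $v^S$ |
|---|---|---|
| $\emptyset$ | $1$ | $(-2,-2,3,3)$ |
| $\{1\}$ | $1$ | $(2,4,-1,3)$ |
| $\{3\}$ | $-1$ | $(-8,-2,3,18)$ |
| $\{1,2\}$ | $-8$ | $(1/2,1/2,2,2)$ |
| $\{1,3\}$ | $-5$ | $(8/5,14/5,-1/5,2)$ |
| $\{1,4\}$ | $-1$ | $(2,-2,14,3)$ |
| $\{3,4\}$ | $-24$ | $(-1/2,-1/2,-3/4,-3/4)$ |
| $\{1,2,3\}$ | $4$ | $(-1/2,7/2,4,16)$ |
| $\{1,3,4\}$ | $-20$ | $(3/5,4/5,-7/10,-1/2)$ |
| $\{1,2,3,4\}$ | $96$ | $(1/6,1/6,-2/3,-2/3)$ |

The set $S$ yields a stationary solution exactly when $t\,v^S\ge0$. Hence the only stationary solution is
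$$x(t)=t\,(\tfrac12,\tfrac12,0,0)\quad(t\ge0),\qquad x(t)=|t|\,(0,0,\tfrac34,\tfrac34)\quad(t\le0).$$
For (6-1) we have $\Delta_J=\det M_S$, where $S$ is the complement of $J$. Strict complementarity holds for $t\ne0$, so Lemma 2.1 gives strong stability there.

Let $g$ be close to (6-1). Its multipliers at stationary solutions in $B$ are uniformly bounded and vary continuously. Its Lagrangian Hessian is therefore close to $M$, and every $\Delta_J$ has the sign given by the table. Define
$$\Sigma'=\{(x,t)\in\Sigma^s(g):J_0\subset\{3,4\}\subset J_1\}.$$
This set is closed relative to $\Sigma^s(g)$, since it is defined by $y_1=y_2=0$ and $g_3=g_4=0$.

The determinant $\Delta_{\{3,4\}}$ is negative. The four sets obtained from $\{3,4\}$ by adding or deleting one index have the complements $\{1\}$, $\{2\}$, $\{1,2,3\}$ and $\{1,2,4\}$. Their determinants are all positive. By Lemma 2.1, every point of $\Sigma'$ therefore satisfies $J_0=J_1=\{3,4\}$. This condition persists at nearby stationary solutions, so $\Sigma'$ is also open relative to $\Sigma^s(g)$.

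At $t=1$ the only stationary solution of $\mathrm P(g(t))$ in $B$ belongs to $\Sigma'$. At $t=-1$ the only one has $J_0=J_1=\{1,2\}$, so it does not. This proves the assertion on connected subsets. If $g$ took values in $\mathcal U^s$, the graph of $t\mapsto x(g(t))$ would be such a subset. Q.E.D.

On both sides of $t=0$, the reduced Hessian in this example has exactly one negative eigenvalue. Thus neither the index nor the sign of the Jacobian determinant along the path detects the obstruction.

## 7. CONCLUDING REMARKS.

The functions in Theorem 4.3 are not explicit, and we have no bound on their degree. Their existence rests on the results quoted in Lemma 2.2. Theorem 6.1 uses none of those results.

Two cases concerning local minima are not settled here. The first is that of one parameter and corank 4 or 5. By Theorem 4.3, an affirmative answer there would imply that $\mathcal C_4$ or $\mathcal C_5$, respectively, is connected. The second is that of local minima at which strong stability and strict complementarity fail together. Theorem 5.1 applies to them, but Theorem 4.2 does not.
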